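# Multi-Phase-SQP Methods: The Sharp Relation Between Subproblem Size and Local Order of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how large the subproblems of an SQP-type method must be to reach a prescribed local order on equality-constrained problems in $n$ variables. A subproblem may be a linear system or the optimality system of a quadratic or conic program. Its coefficients must depend affinely on the problem, and the part of its solution that is used must be locally unique. It is proved that, for fixed $p\ge3$ and large $n$, a single subproblem of size $O(n^{\lceil p/2\rceil})$ gives order $p$, and that this size is necessary. More generally, $s$ subproblems of size $O(n^r)$ give order $(2r)^s$. For a constant $c>0$ and large $n$, no method consisting of $s$ subproblems of total size at most $cn^{r+1}$ does better, on almost every polynomial problem of a given degree $D\ge 2r+1$. A consequence for the $l_1$ merit function on problems with $n-1$ constraints is also given.

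**Keywords** Constrained optimization · SQP method · Higher-order convergence · Lower bounds · Maratos effect

**Mathematics Subject Classification** 90C30 · 90C55 · 90C60

## 1 Introduction

Sequential quadratic programming (SQP), which goes back to Wilson [1], replaces a nonlinear program by a succession of quadratic programs (QPs); see [2,3] for surveys. Its Newton version solves one QP per iteration and converges quadratically. Chakraborty and Panda [4] obtained cubic convergence with a two-phase scheme (TP-SQP), which applies the trapezoidal Newton iteration [5,6] to the Karush-Kuhn-Tucker (KKT) system. They observed that the second QP has to pay for itself, and they proposed to look for orders above three. Behind both remarks lies one question: what order can be obtained from a given number of subproblems of a given size?

Several constructions show that larger subproblems give higher order. For unconstrained problems, Zhang [7] obtains order three from one semidefinite program with $O(n^2)$ scalar variables. Ahmadi, Chaudhry and Zhang [8] obtain order $p$ from two semidefinite programs whose sizes are comparable to the number $O(n^p)$ of Taylor coefficients. Carleman linearization [9] leads to one linear system with $O(n^{p-1})$ unknowns. The established barriers on order concern a different resource, the number of evaluations. These include the Kung-Traub bound [10], proved by Colbrook [11], its counterpart for systems [12], and the theory of linear information [13]. Counting evaluations does not settle our question, because the matrix of a subproblem with $O(n^{3/2})$ unknowns can already hold every coefficient of a cubic problem.

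In this paper, we answer the question for fixed order and large $n$. We allow all subproblems whose coefficients depend affinely on the problem and whose answers are locally unique. Derivatives of every order may be used, and the computation between subproblems is unrestricted.

- One subproblem can deliver order $p\ge3$ with size $O(n^{\lceil p/2\rceil})$, and this size is necessary up to a constant factor. An equality-constrained QP attains it, and inequality or semidefinite constraints cannot lower the exponent.
- With $s$ subproblems of size $O(n^r)$, the best order is exactly $(2r)^s$. The bound persists up to total size $cn^{r+1}$, and it holds on almost every polynomial problem of a given degree $D\ge2r+1$.
- Let there be $n-1$ constraints, and let the penalty parameter be large. A superlinear step from feasible points which does not increase the $l_1$ merit function then needs a second subproblem or total size of order $n^2$, except on a set of problems of small measure.

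To our knowledge, this size-order relation is new. The construction combines series reversion with two known devices: writing a product of matrices as a linear system [14], and choosing the order of tensor contractions [15]. The lower bound uses indistinguishable perturbations, as in [10–13]. Its dimension count is in the spirit of the partial derivative method [16] and of elusive functions [17]. The additional difficulty is that the answers are nonlinear in the problem, adaptively requested, and possibly degenerate.

Section 2 describes the class of methods. The construction is given in Sect. 3, and both bounds are proved in Sect. 4. Section 5 treats the $l_1$ merit function, Sect. 6 contains examples, and Sect. 7 concludes the paper.

## 2 Background: Newton-SQP, TP-SQP and Multi-Phase Methods

Consider the problem

$$\text{(EP):}\qquad \min f(x)\quad\text{s.t.}\quad h(x)=0,$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are smooth and $0\le m\le n$. Put $u=(x,\lambda)$ and $d=n+m$. We identify the problem with its Lagrangian

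$$\theta(u)=f(x)-\lambda^{\mathrm T}h(x),$$

and write $P=\nabla\theta$ and $A=h'$. A KKT point $u^*$, that is, a zero of $P$, is *regular* if $P'(u^*)$ is nonsingular. The following usual assumptions imply regularity (see [3]).

**(A-1)** $A(x^*)$ has rank $m$.

**(A-2)** $\nabla^2_{xx}\theta(u^*)$ is positive definite on $\ker A(x^*)$.

From a point $u_0$, Newton-SQP moves to $v$ and TP-SQP moves to $u^+$, where

$$P'(u_0)(v-u_0)=-P(u_0),\qquad \tfrac12\big(P'(u_0)+P'(v)\big)(u^+-u_0)=-P(u_0).\tag{2.1}$$

A step $u_0\mapsto x^+$ has *order* $p$ at $u^*$ if $\|x^+-x^*\|=O(\|u_0-u^*\|^p)$. Our lower bounds concern this primal error, whereas our constructions control the whole primal-dual error.

Once $u_0$ and $v$ are known, the coefficients in (2.1) are linear functionals of $\theta$. We retain this feature and allow two operations.

**Evaluation of size $M$.** The values of $M$ linear functionals of $\theta$ are returned. For instance, a gradient, a constraint vector and a Hessian-vector product each have size $O(n)$.

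**Subproblem of size $M$.** A system of $M$ equations

$$\Psi(\theta,z)\triangleq G(\theta)z+q(\theta)+N(z)=0,\qquad z\in\mathbb R^M,\tag{2.2}$$

and a linear map $\pi$ are specified. Here $G$ and $q$ are linear in $\theta$, and $N$ is a polynomial map independent of $\theta$. The *answer* is an isolated point $y$ of the set $\{\pi z:\Psi(\theta,z)=0\}$.

Systems that are not square can be padded with dummy unknowns or equations. Form (2.2) includes the KKT conditions of a linear, quadratic, second-order cone or semidefinite program with coefficients affine in $\theta$. Indeed, membership in these cones is expressed by writing a slack as a square (a Jordan square for the conic cases), and complementarity is a polynomial equation independent of $\theta$. The size is then proportional to the number of scalar variables and constraints, with a $k\times k$ semidefinite block counting $k^2$. Trust-region constraints are covered in the same way. Multipliers need not be unique, since $\pi$ may discard them. If problem data multiply a nonlinear monomial, however, that monomial must be listed as an unknown and counts towards the size.

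For the lower bounds we use the Euclidean space

$$\Theta=\{f(x)-\lambda^{\mathrm T}h(x):\ \deg f\le D,\ \deg h\le D-1\}$$

of polynomial problems. On $\Theta$, an operation is described by finitely many real coefficients.

**Definition 2.1** A *scheme* performs a finite sequence of operations. Their kinds, their sizes and a bound on the degree of $N$ are fixed, and form the *format* of the scheme. The coefficients of each operation, and the output $x^+$, are arbitrary Borel functions of $u_0$ and of the earlier answers. Each subproblem returns the isolated point at a prescribed position in lexicographic order. If that point does not exist, there is no output. A *method* is any rule whose output, for each $(\theta,u_0)$, is the output of one of finitely many fixed schemes. A missing output counts as an infinite error.

The choice among the schemes may depend on $\theta$ in any way. The number of isolated points is bounded in terms of the format, so a method may select any one of them. It may also branch on finitely many tests, such as tests of inertia or feasibility.

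## 3 One-Phase Technique of Arbitrary Order

Fix an integer $p\ge2$. At $u_0$, let $P_0=P(u_0)$, $H=P'(u_0)$ and $T_j=P^{(j)}(u_0)/j!$. Reversion of the Taylor series of $P$ gives the step $e=e_1+\cdots+e_{p-1}$, where

$$He_1=-P_0,\qquad He_l=-\sum_{j=2}^{l}\ \sum_{\substack{l_1+\cdots+l_j=l\\ l_i\ge1}}T_j[e_{l_1},\dots,e_{l_j}].\tag{3.1}$$

These equations are nonlinear in the unknowns $e_l$. We turn them into one small linear system.

For $p=4$, introduce three $d\times d$ matrices $X,Y,W$ and write

$$\begin{aligned}He_1&=-P_0,& XH&=-e_1P_0^{\mathrm T},& He_2&=-T_2[X],\\ YH&=-e_2P_0^{\mathrm T},& WH&=-T_3[X,\cdot\,],& He_3&=-2T_2[Y]-WP_0.\end{aligned}\tag{3.2}$$

This system is linear. Its solution has $X=e_1e_1^{\mathrm T}$, $Y=e_2e_1^{\mathrm T}$ and $WP_0=T_3[e_1,e_1,e_1]$. The third tensor power of $e_1$ is never formed, because two copies of $e_1$ are supplied before $T_3$ is applied and one is supplied afterwards.

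For general $p$, call $-H^{-1}P_0$ the *term* of degree one. If $v_1,\dots,v_j$ with $j\ge2$ are terms, call $-H^{-1}T_j[v_1,\dots,v_j]$ a term, with degree equal to the sum of their degrees. By (3.1), $e$ is a sum of terms of degree at most $p-1$, and their number depends only on $p$.

Let $V_a=(\mathbb R^d)^{\otimes a}$, with $V_0=\mathbb R$. A *link* is a linear map $V_a\to V_b$ of one of two kinds:

- multiplication by a matrix whose entries are linear functionals of $\theta$;
- solution of a system whose matrix is $H$ or $H^{\mathrm T}$ acting on one tensor factor.

A *chain* is a composition of links. Its *width* is the largest $a$ for which it visits $V_a$.

**Lemma 3.1** *Every term of degree $l$ is the image of $1\in V_0$ under a chain of width at most $\lfloor l/2\rfloor+1$, all of whose matrices have at most $d^{l+1}$ nonzero entries.*

*Proof* For $l=1$, multiply by $-P_0$ and solve with $H$.

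Suppose that a chain produces $v$. Its transpose is a chain of the same width representing $v^{\mathrm T}:V_1\to V_0$. Tensoring with the identity on $V_a$, we can therefore append a factor $v$ to a tensor, or contract one of its indices with $v$, while $a$ other indices are left untouched. This raises the width by $a$ and multiplies the numbers of nonzero entries by $d^a$.

Now consider $-H^{-1}T_j[v_1,\dots,v_j]$. Since $T_j$ is symmetric, we may order the degrees as $l_1\ge\cdots\ge l_j$. First build $v_1\otimes v_2\otimes v_4\otimes v_6\otimes\cdots$ from left to right. Next apply $T_j$. This leaves the output index and one open index for each of $v_3,v_5,\dots$. Contract with these vectors in decreasing order of subscript, and finally solve with $H$. The sign is absorbed in $T_j$.

While $v_i$ is being processed, exactly $\lfloor i/2\rfloor$ other indices are open. By induction, the width is at most

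$$\max_i\big(\lfloor i/2\rfloor+\lfloor l_i/2\rfloor+1\big).$$

We have $l\ge il_i$. This gives the required bound directly if $i=1$ or $l_i=1$, and through $il_i\ge i+l_i$ otherwise. The bound on nonzero entries follows from $\lfloor i/2\rfloor\le j-1\le l-l_i$ and $j\le l$. $\square$

Give every intermediate tensor of every chain its own block of unknowns, and write every link as a linear equation between consecutive blocks. Add an equation stating that $e$ is the sum of the final blocks. The result is a square linear system

$$\mathcal M(\theta)z=\beta(\theta),\qquad e=\pi z,\tag{3.3}$$

with coefficients affine in $\theta$. It has $O(d^{\lceil p/2\rceil})$ unknowns and $O(d^p)$ nonzero coefficients, with constants depending only on $p$. It is block triangular, and it is nonsingular whenever $H$ is. Equivalently, $z$ solves the convex program

$$(\mathrm{QP}^p):\qquad \min_{z,w}\ \tfrac12\|w\|^2\quad\text{s.t.}\quad \mathcal M(\theta)z-w=\beta(\theta).$$

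**Algorithm 1: One-phase method of order $p$**

> Choose $u_0=(x_0,\lambda_0)$.
> For $k=0,1,\dots$, until a convergence test holds:
> 1. Form $(\mathrm{QP}^p)$ with the derivatives of $P$ at $u_k$ as coefficients.
> 2. Solve it for $z$.
> 3. Set $u_{k+1}\leftarrow u_k+\pi z$.

## 4 Convergence Analysis

### 4.1 The Attainable Order

**Theorem 4.1** *Let $f,h\in C^{p+1}$ and let $u^*$ be a regular KKT point. For $u_0$ near $u^*$, Algorithm 1 is well defined and $\|u_{k+1}-u^*\|\le C\|u_k-u^*\|^p$.*

*Proof* Put $\varepsilon=\|u_0-u^*\|$. Since $H^{-1}$ is bounded near $u^*$, (3.1) gives $e_l=O(\varepsilon^l)$. Hence

$$P(u_0+e)=P_0+He+\sum_{j=2}^{p-1}T_j[e,\dots,e]+O(\varepsilon^p).$$

Substitute $e=\sum e_l$ and group the products by total degree. The groups of degree at most $p-1$ vanish by (3.1), and the others are $O(\varepsilon^p)$. As $P$ has a Lipschitz inverse near $u^*$, the claim follows. $\square$

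The next theorem is our main result. It shows that a subproblem contributes exactly twice the factor to the order that an evaluation of the same size contributes.

**Theorem 4.2** *For each $D\ge3$ there are $c_D>0$ and $n_D$ with the following property. Let $n\ge n_D$ and $0\le m\le n$. For a scheme with operations of sizes $M_1,\dots,M_R$ and for positive integers $r_1\le\cdots\le r_R$, put*

$$k_i=\begin{cases}r_i&\text{if operation } i \text{ is an evaluation},\\ 2r_i&\text{if operation } i \text{ is a subproblem}.\end{cases}$$

*(i) Suppose that every scheme of a method admits such integers with*

$$M_1+\cdots+M_i\le c_Dn^{r_i+1},\quad k_i\le D-1\quad(1\le i\le R),\qquad k_1\cdots k_R\le p.\tag{4.1}$$

*Then, for almost every $\theta\in\Theta$ and every regular KKT point $u^*$ of $\theta$,*

$$\limsup_{u_0\to u^*}\frac{\|x^+-x^*\|}{\|u_0-u^*\|^p}>0.\tag{4.2}$$

*(ii) For every sequence of kinds and exponents, there is a scheme with $M_i=O(n^{r_i})$ that has order $k_1\cdots k_R$ at every regular KKT point of every smooth problem.*

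Part (ii) follows by composing steps. For a subproblem, use Algorithm 1 with order $2r_i$. For an evaluation with $r_i\ge2$, read the $O(n^{r_i})$ derivatives of $\theta$ of order at most $r_i$ at the current point, and compute the step (3.1) of order $r_i$. For an evaluation with $r_i=1$, stay at the current point.

To prove (i), we maintain a large set of problems, inside an affine subspace of $\Theta$, on which all answers agree. We show that operation $i$ reduces the uncertainty about the solution at best from $\delta$ to a multiple of $\delta^{k_i}$.

### 4.2 Local Setting

Fix $\bar\theta\in\Theta$ and a regular KKT point $\bar u$ of it. Choose $b\in\mathbb R^d$ such that $\nabla^2\bar\theta(\bar u)^{-1}b$ has a nonzero $x$-part. By the implicit function theorem there is a closed ball $B$ about $\bar\theta$ such that, for $\theta\in B$ and small $\varepsilon>0$, the equations

$$\nabla\theta(u)=0,\qquad \nabla\theta(u)=\varepsilon b$$

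have unique solutions $u^*(\theta)$ and $u^\varepsilon(\theta)$ near $\bar u$. These maps are analytic and semialgebraic. After shrinking $B$, every $u^*(\theta)$ is regular and

$$c\varepsilon\le\|x^\varepsilon(\theta)-x^*(\theta)\|\le\|u^\varepsilon(\theta)-u^*(\theta)\|\le C\varepsilon.\tag{4.3}$$

From now on, $c$ and $C$ denote positive constants that may depend on $n,m,D,B,\bar u,b$ and on the number and formats of the schemes. They never depend on $\varepsilon$, on the coefficients of an operation, or on the affine subspaces below. Lebesgue measure on an affine space $\mathcal A$ is written $|\cdot|_{\mathcal A}$.

Define $E_\theta:\Theta\to\mathbb R^d$ by $E_\theta g=\nabla g(u^*(\theta))$. The derivative of $u^*$ in the direction $g$ is

$$\mathrm du^*(\theta)\,g=-\nabla^2\theta(u^*)^{-1}E_\theta g.$$

Put $\nu=\lfloor n/3\rfloor$. For a linear subspace $L\subset\Theta$ with orthogonal projection $\Pi_L$, our measure of uncertainty is

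$$\sigma(\theta,L)=\text{the }(m+2\nu)\text{-th largest singular value of }E_\theta\Pi_L.$$

It is continuous in $\theta$ and $\Pi_L$, and it has the following two properties.

**(S-1)** If $\sigma(\theta,L)\ge\delta>0$, there is a subspace $W\subset\mathbb R^n\times\{0\}$ of dimension at least $2\nu$ such that each $v\in W$ equals $\mathrm du^*(\theta)g$ for some $g\in L$ with $\|g\|\le C\|v\|/\delta$.

**(S-2)** If $\sigma(\theta,L)<\eta$, there are orthonormal $a_1,\dots,a_\nu\in\mathbb R^d$ with $\|\Pi_LE_\theta^{\mathrm T}a_i\|<\eta$.

For (S-1), apply the inverse Hessian to the span of the first $m+2\nu$ left singular vectors, and intersect with $\mathbb R^n\times\{0\}$. For (S-2), take the last $\nu$ left singular vectors, noting that $d-(m+2\nu)\ge\nu$.

We use four standard facts about semialgebraic sets (see [18]). They are closed under first-order definitions. Choices from their nonempty fibers can be made semialgebraically. For any $k$, a semialgebraic function is of class $C^k$ on an open subset of full measure in its domain. Finally, the members of a semialgebraic family have boundedly many connected components.

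The first lemma is a standard variation estimate of the kind used in [19].

**Lemma 4.3** *Let $\chi:S\to[-1,1]$ range over a semialgebraic family of functions whose domains lie in a fixed ball of a Euclidean space. For each $k$ there is $C$, common to the family, such that for every $\Gamma>0$ the set on which some $k$-th partial derivative of $\chi$ has modulus at least $\Gamma^k$ has measure at most $C/\Gamma$.*

*Proof* After removing a null set, uniformly in the family, we may assume that $S$ is open and $\chi$ is $C^k$. Let $S_0=S$. Let $S_j$ be the part of $S_{j-1}$ on which all partial derivatives of order $j$ have modulus less than $\Gamma^j$. These sets form semialgebraic families, with $\Gamma$ as an extra parameter.

On a line parallel to an axis, $S_{j-1}$ splits into boundedly many intervals on which a given derivative of order $j-1$ is monotone. That derivative is bounded by $\Gamma^{j-1}$. Hence $\int_{S_{j-1}}|\partial^\alpha\chi|\le C\Gamma^{j-1}$ for $|\alpha|=j$. Markov's inequality gives $|S_{j-1}\setminus S_j|\le C/\Gamma$. Sum over $j\le k$. $\square$

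### 4.3 The Effect of One Operation

Write $\hat z=(z,1)$. The constant $c_D$ is chosen in the next proof, and we take $n_D=\max\{3,\lceil2/c_D\rceil\}$.

**Lemma 4.4** *Let $\mathcal A\subset\Theta$ be an affine subspace with direction space $L$. Let $\Lambda$ be a linear map from $\Theta$ to the $M\times(M+1)$ matrices, and put*

$$L_z=\{g\in L:\Lambda(g)\hat z=0\}.$$

*Let $k=2r$. If only the last column of $\Lambda$ is nonzero, $k=r$ is also allowed. Suppose that $k\le D-1$ and $\operatorname{codim}L+M\le3c_Dn^{r+1}$. Then, for all $\delta,t>0$, the set*

$$S=\{\theta\in\mathcal A\cap B:\ \sigma(\theta,L)\ge\delta,\ \ \sigma(\theta,L_z)<t\delta^k\text{ for some }z\in\mathbb R^M\}$$

*satisfies $|S|_{\mathcal A}\le Ct^{1/k}$.*

*Proof* For $\theta\in S$, choose such a $z=z(\theta)$. By (S-2), choose orthonormal $a_1(\theta),\dots,a_\nu(\theta)$ for which

$$\chi_i(\theta)\triangleq\Pi_{L_z}E_\theta^{\mathrm T}a_i\quad\text{satisfies}\quad\|\chi_i(\theta)\|<t\delta^k.\tag{4.4}$$

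The functional $g\mapsto a_i^{\mathrm T}E_\theta g-\langle\chi_i,g\rangle$ vanishes on $L_z$. So there is $w_i(\theta)\in\mathbb R^M$ with

$$a_i^{\mathrm T}\nabla g(u^*(\theta))=\langle\chi_i,g\rangle+w_i^{\mathrm T}\Lambda(g)\hat z\qquad(g\in L).\tag{4.5}$$

Make all these choices semialgebraically in $\theta$ and in the parameters $\mathcal A,\Lambda,\delta,t$. Almost every $\theta^\circ\in S$ is an interior point of $S$ in $\mathcal A$ near which the choices are $C^{k+1}$. Fix such a point and put $u^\circ=u^*(\theta^\circ)$.

By (S-1), there are orthonormal $v_1,\dots,v_\nu\in\mathbb R^n\times\{0\}$ that are orthogonal to all $a_i(\theta^\circ)$, together with $g_j\in L$ such that

$$\mathrm du^*(\theta^\circ)g_j=v_j,\qquad\|g_j\|\le C/\delta.$$

Put $\theta(\tau)=\theta^\circ+\sum_j\tau_jg_j$. Then $u^*(\theta(\tau))=u^\circ+\sum_j\tau_jv_j+O(\|\tau\|^2)$.

For a tuple $Q=(Q_1,\dots,Q_\nu)$ of homogeneous polynomials of degree $k$ in $\nu$ variables, define

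$$\psi(u)=\sum_{i=1}^\nu\langle a_i(\theta^\circ),u-u^\circ\rangle\,Q_i\big(\langle v_1,u-u^\circ\rangle,\dots,\langle v_\nu,u-u^\circ\rangle\big).$$

This polynomial has degree at most $k+1\le D$ and is affine in $\lambda$. Thus $\psi\in\Theta$, and $\|\psi\|\le C\|Q\|$. Its gradient is homogeneous of degree $k$ in $u-u^\circ$, and equals $\sum_iQ_i(\tau)a_i(\theta^\circ)$ at the point $u^\circ+\sum_j\tau_jv_j$. Therefore

$$a_i(\theta(\tau))^{\mathrm T}\nabla\psi\big(u^*(\theta(\tau))\big)=Q_i(\tau)+O(\|\tau\|^{k+1}).\tag{4.6}$$

The tuples $Q$ form a space of dimension

$$\nu\binom{\nu+k-1}{k}\ge\frac{\nu^{k+1}}{k!}.\tag{4.7}$$

We impose linear conditions on $Q$ which ensure that $\psi\in L$ and that the last term of (4.5), with $g=\psi$, is $O(\|\tau\|^{k+1})$ along $\theta(\tau)$.

*Case $k=r$.* Require $\psi\in L$ and $\Lambda(\psi)=0$. These are at most $\operatorname{codim}L+M$ conditions.

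*Case $k=2r$.* Let $\tilde z(\tau)$ be the Taylor polynomial of degree $r$ of $\hat z(\theta(\tau))$. Let $\tilde w_i(\tau)$ be the Taylor polynomial of degree $r-1$ of $w_i(\theta(\tau))$. Require

$$\psi\in L,\qquad\Lambda(\psi)\tilde z\equiv0,\qquad\tilde w_i^{\mathrm T}\Lambda(\psi)\equiv0\quad(1\le i\le\nu).$$

Then

$$w_i^{\mathrm T}\Lambda(\psi)\hat z=(w_i-\tilde w_i)^{\mathrm T}\Lambda(\psi)(\hat z-\tilde z)=O(\|\tau\|^{2r+1}).$$

The number of conditions is at most

$$\operatorname{codim}L+M\binom{\nu+r}{r}+\nu(M+1)\binom{\nu+r-1}{r-1}.$$

In both cases the number of conditions is at most $K_Dc_Dn^{k+1}$, where $K_D$ depends only on $D$. Since $\nu\ge n/5$, we can fix $c_D$ so small that this is less than (4.7). Hence some $Q\ne0$ satisfies all the conditions.

For this $Q$, (4.5) and (4.6) give

$$Q_i(\tau)=\langle\chi_i(\theta(\tau)),\psi\rangle+O(\|\tau\|^{k+1}).$$

Compare the derivatives of order $k$ at $\tau=0$. The remainder does not contribute, whatever its constant. With $\chi=(\chi_1,\dots,\chi_\nu)$ we obtain

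$$\|Q\|\le C\,\|\mathrm d^k\chi(\theta^\circ)\|\,\delta^{-k}\,\|Q\|.$$

Thus $\|\mathrm d^k\chi\|\ge c\delta^k$ almost everywhere on $S$. By (4.4), the components of $\chi/(t\delta^k)$ are bounded by one, and almost everywhere one of them has a $k$-th partial derivative of modulus at least $c/t$. Lemma 4.3, applied in orthonormal coordinates on $\mathcal A$, completes the proof. $\square$

Next we show that a large set of problems has a large affine slice on which a subproblem gives a single answer. For the subproblem (2.2) and $Z=(z,w)\in\mathbb R^{2M}$, put

$$L_Z=\{g\in L:\ G(g)z+q(g)=0,\ \ G(g)^{\mathrm T}w=0\}.\tag{4.8}$$

These spaces have the form treated in Lemma 4.4, with $2M$ in place of $M$. A limit of subspaces means a limit of their orthogonal projections.

**Lemma 4.5** *Let $\mathcal A$ have direction space $L$, and let $\mathcal E\subset\mathcal A\cap B$ be a Borel set with $|\mathcal E|_{\mathcal A}\ge\gamma>0$. Suppose that a fixed subproblem of a scheme has an answer $y(\theta)$ for every $\theta\in\mathcal E$. Then there are an affine subspace $\mathcal A'\subset\mathcal A$, whose direction space is a limit of spaces (4.8), and a compact set $\mathcal E'\subset\mathcal E\cap\mathcal A'$ such that $|\mathcal E'|_{\mathcal A'}\ge c\gamma$ and $y$ is constant on $\mathcal E'$.*

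*Proof* The function $y$ is semialgebraic. By Lusin's theorem we may assume that $\mathcal E$ is compact, has measure at least $\gamma/2$, and that $y$ is continuous on it.

*First step: regularization.* For $0<\kappa\le1$ define

$$\Xi(\theta,Z)=\big(\Psi(\theta,z)/\kappa-w,\ \ \partial_z\Psi(\theta,z)^{\mathrm T}w+z\big).$$

For fixed $Z$ this map is affine in $\theta$, and its level sets in $\mathcal A$ are the translates of $L_Z$. Let $U=[0,1]^{2M}$ and $\xi=(\xi_1,\xi_2)\in U$. Every critical point of

$$F(z)=\frac1{2\kappa}\|\Psi(\theta,z)-\kappa\xi_1\|^2+\frac12\|z-\xi_2\|^2$$

gives a solution of $\Xi(\theta,Z)=\xi$, with $w=\Psi/\kappa-\xi_1$.

Fix $\eta>0$. We claim that each $\theta\in\mathcal E$ has the following property for all sufficiently small $\kappa$:

$$\text{for every }\xi\in U\text{ there is }Z\text{ with }\Xi(\theta,Z)=\xi\text{ and }\|\pi z-y(\theta)\|\le\eta.\tag{4.9}$$

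Choose $\eta'\le\eta$ such that $y(\theta)$ is the only projected solution in the closed $\eta'$-ball about it. Minimize the coercive function $F$ over $\{z:\|\pi z-y(\theta)\|\le\eta'\}$. Comparison with a fixed solution lying over $y(\theta)$ bounds the minimum uniformly in $\kappa$ and $\xi$. So the minimizers stay bounded, and $\Psi$ tends to zero at them as $\kappa\to0$. Their projections therefore tend to $y(\theta)$, uniformly in $\xi$. For small $\kappa$ the minimizers are interior points, hence critical points. This proves the claim.

By Fatou's lemma we can fix $\kappa$ such that (4.9) holds on a subset of $\mathcal E$ of measure at least $\gamma/4$.

*Second step: a large slice.* Let $2B$ be the concentric ball of twice the radius, and put

$$\mathcal E_Z=\{\theta\in\mathcal E:\|\pi z-y(\theta)\|\le\eta\},\qquad\mathcal K_Z=\{\theta\in\mathcal A\cap2B:\Xi(\theta,Z)\in U\}.$$

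Let $J(\theta,Z)=|\det\partial_Z\Xi(\theta,Z)|$. Apply the area formula to $Z\mapsto\Xi(\theta,Z)$ and integrate over $\theta$. This gives

$$\int\!\!\int_{\mathcal E_Z\cap\mathcal K_Z}J\,\mathrm d\theta\,\mathrm dZ\ge\frac\gamma4,\qquad\int\!\!\int_{\mathcal K_Z}J\,\mathrm d\theta\,\mathrm dZ\le C.\tag{4.10}$$

The first inequality uses (4.9). The second uses Bézout's bound on the number of solutions of $\Xi=\xi$ with $J\ne0$, which depends only on the format.

Let $\omega$ be the supremum of $|\mathcal E_Z\cap\mathcal A'|_{\mathcal A'}$ over all $Z$ and all translates $\mathcal A'\subset\mathcal A$ of $L_Z$. The set $\mathcal K_Z$ is a union of whole slices $\mathcal A'\cap2B$, and each slice that meets $B$ has measure at least $c$. Fubini's theorem gives

$$|\mathcal E_Z\cap\mathcal K_Z|_{\mathcal A}\le C\omega\,|\mathcal K_Z|_{\mathcal A}.$$

Moreover, $\mathcal K_Z$ is convex, and $J(\cdot,Z)$ is the modulus of a polynomial of degree at most $2M$. Hence

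$$|\mathcal K_Z|_{\mathcal A}\,\sup_{\mathcal K_Z}J\le C\int_{\mathcal K_Z}J\,\mathrm d\theta.$$

This is trivial if $\mathcal K_Z$ is null. Otherwise, John's theorem gives affine coordinates in which $\mathcal K_Z$ lies between two fixed balls, and the inequality follows from the equivalence of norms on polynomials of bounded degree. Combining the last two inequalities with (4.10), we obtain $\omega\ge c\gamma$, with $c$ independent of $\eta$ and $\kappa$.

*Third step: passage to the limit.* Take $\eta=1/j$. We obtain affine spaces $\mathcal A_j$ with directions of the form (4.8), and compact sets $\mathcal E_j\subset\mathcal E\cap\mathcal A_j$ with $|\mathcal E_j|_{\mathcal A_j}\ge c\gamma$, on which $y$ varies by at most $2/j$. Along a subsequence, the $\mathcal A_j$ have equal dimension and converge to some $\mathcal A'$, and the $\mathcal E_j$ converge in the Hausdorff metric to a compact set $\mathcal E'\subset\mathcal E\cap\mathcal A'$.

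By continuity, $y$ is constant on $\mathcal E'$. Identify $\mathcal A_j$ with $\mathcal A'$ by isometries tending to the identity. Every neighborhood of $\mathcal E'$ in $\mathcal A'$ then contains $\mathcal E_j$ for large $j$. Since $\mathcal E'$ is compact, $|\mathcal E'|_{\mathcal A'}\ge c\gamma$. $\square$

### 4.4 Proof of the Lower Bound

We prove a slightly stronger statement, which is needed in Sect. 5. Start a scheme at $u^\varepsilon(\theta)$ and take the distance from $x^*(\theta)$ to the affine hull of $x^\varepsilon(\theta)$ and $x^+$. Let $\Delta_\varepsilon(\theta)$ be the least of these distances over the schemes of the method. This is a Borel function of $\theta$, and it is at most the error of the method.

**Proposition 4.6** *Under the assumptions of Theorem 4.2(i), there is $\alpha>0$, depending only on the numbers $k_i$, such that*

$$\Big|\Big\{\theta\in B:\ \limsup_{j\to\infty}j^p\Delta_{1/j}(\theta)<t\Big\}\Big|_\Theta\le Ct^\alpha\qquad(0<t\le1).\tag{4.11}$$

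*Proof* By Fatou's lemma and a union bound, it suffices to treat one scheme and one small $\varepsilon$, and to show that

$$\mathcal B=\{\theta\in B:\Delta_\varepsilon(\theta)\le t\varepsilon^p\}$$

has measure $\gamma\le Ct^\alpha$. Assume $\gamma>0$.

*Fixing the starting point.* Each $\theta\in\mathcal B$ can be written as

$$\theta(u)=\psi(u-u_0)+\varepsilon b^{\mathrm T}u,\qquad u_0=u^\varepsilon(\theta),\quad\psi\in\Theta,\quad\nabla\psi(0)=0.$$

The pairs $(u_0,\psi)$ lie in a fixed bounded set. The map $(u_0,\psi)\mapsto\theta$ is a polynomial map between spaces of equal dimension, with bounded Jacobian on that set. For fixed $u_0$ it is an affine isomorphism, with uniformly Lipschitz inverse, onto

$$\mathcal A_0=\{\theta:\nabla\theta(u_0)=\varepsilon b\}.$$

By Fubini's theorem we can therefore fix $u_0$ such that $\mathcal E_0=\{\theta\in\mathcal B:u^\varepsilon(\theta)=u_0\}$ satisfies $|\mathcal E_0|_{\mathcal A_0}\ge c\gamma$.

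The direction space $L_0=\{g:\nabla g(u_0)=0\}$ has codimension $d$. For $\theta\in\mathcal E_0$, put $v^*=u^*-u_0$ and $\zeta=(x^*-x_0,0)/\|x^*-x_0\|^2$, so that $\zeta^{\mathrm T}v^*=1$. For $a\in\mathbb R^d$ define

$$g(u_0+v)=(a^{\mathrm T}v)(\zeta^{\mathrm T}v)-\tfrac12(a^{\mathrm T}v^*)(\zeta^{\mathrm T}v)^2.$$

Then $g\in L_0$ and $E_\theta g=a$, and (4.3) gives $\|g\|\le C\|a\|/\varepsilon$. Hence $\sigma(\theta,L_0)\ge\delta_0\triangleq c\varepsilon$ on $\mathcal E_0$.

*Following the operations.* We construct affine spaces $\mathcal A_i$ with directions $L_i$, and Borel sets $\mathcal E_i\subset\mathcal E_{i-1}\cap\mathcal A_i$, with the following properties:

1. $|\mathcal E_i|_{\mathcal A_i}\ge c\gamma$, and the first $i$ answers are constant on $\mathcal E_i$.
2. $\operatorname{codim}L_i\le d+2(M_1+\cdots+M_i)$.
3. $\sigma(\theta,L_i)\ge\delta_i\triangleq c(\gamma\delta_{i-1})^{k_i}$ on $\mathcal E_i$.

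Suppose that stage $i-1$ is complete. Operation $i$ is then the same for all $\theta\in\mathcal E_{i-1}$. It has an answer for each of them, because the scheme has an output on $\mathcal B$. The size condition of Lemma 4.4 holds, since

$$d+2(M_1+\cdots+M_i)\le2n+2c_Dn^{r_i+1}\le3c_Dn^{r_i+1}.$$

If the operation is a subproblem, apply Lemma 4.4 to the spaces (4.8), taking its parameter $t$ to be a small multiple of $\gamma^{k_i}$. After discarding at most half of the measure of $\mathcal E_{i-1}$, we have $\sigma(\theta,L_Z)\ge\delta_i$ for every remaining $\theta$ and every $Z$. By continuity, this also holds for limits of the spaces $L_Z$. Lemma 4.5, applied to the remaining set, supplies $\mathcal A_i$ and $\mathcal E_i$.

If the operation is an evaluation, let $L_i$ be its kernel in $L_{i-1}$. Discard in the same way, using the case $k=r$ of Lemma 4.4. Fubini's theorem then supplies a suitable translate $\mathcal A_i$ of $L_i$.

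*The output.* On $\mathcal E_R$, the affine hull $\ell$ of $x_0$ and $x^+$ is a fixed line or point. For $\eta>0$ consider

$$S=\{\theta\in\mathcal A_R\cap B:\ \sigma(\theta,L_R)\ge\delta_R,\ \operatorname{dist}(x^*(\theta),\ell)\le\eta\delta_R\}.$$

Let $\chi(\theta)$ be the component of $x^*(\theta)-x_0$ orthogonal to $\ell$, divided by $\eta\delta_R$. Then $\|\chi\|\le1$ on $S$. The space $W$ in (S-1) has dimension at least two, so it contains a unit vector orthogonal to $\ell$. Thus $\|\mathrm d\chi\|\ge c/\eta$ on $S$, and Lemma 4.3 gives $|S|_{\mathcal A_R}\le C\eta$.

Take $\eta$ to be a small multiple of $\gamma$. Then some $\theta\in\mathcal E_R$ lies outside $S$. For this problem,

$$t\varepsilon^p\ge\Delta_\varepsilon(\theta)\ge c\gamma\delta_R\ge c\gamma^{1/\alpha}\varepsilon^{k_1\cdots k_R}\ge c\gamma^{1/\alpha}\varepsilon^p,$$

where $1/\alpha=1+\sum_{i=1}^Rk_i\cdots k_R$. Hence $\gamma\le Ct^\alpha$. $\square$

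*Proof of Theorem 4.2(i)* Suppose that (4.2) fails at $u^*(\theta)$ for some $\theta\in B$. By (4.3), $j^p\Delta_{1/j}(\theta)\to0$. Letting $t\to0$ in (4.11) shows that these problems form a null set. The set of all pairs consisting of a problem and one of its regular KKT points is covered by the graphs of $u^*$ over the interiors of countably many such balls. The union of the corresponding null sets is null. $\square$

**Corollary 4.7** *Fix integers $s\ge1$ and $p>2^s$, and put $r=\lceil p^{1/s}/2\rceil$. Order $p$ is attained with $s$ subproblems of size $O(n^r)$. Conversely, there is $c'=c'(p,s)>0$ such that the following holds for large $n$. Let a method consist of evaluations of total size at most $c'n^2$, followed by $s$ subproblems. If it has order $p$ at every KKT point satisfying (A-1) and (A-2) of every polynomial problem, then it uses a subproblem of size greater than $c'n^r$.*

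*Proof* The first assertion follows from Theorem 4.2(ii). For the second, note that $r\ge2$ and $(2r-2)^s<p$. Take $D=p$ and $c'=c_D/(s+1)$. If all subproblems had size at most $c'n^r$, Theorem 4.2(i) would apply with exponent $1$ for the evaluations and exponent $r-1$ for the subproblems. The order would then be at most $(2r-2)^s$ on almost every problem. This is a contradiction, because the problems with a KKT point satisfying (A-1) and (A-2) form a nonempty open set. $\square$

We record three further consequences.

- With total size at most $c_Dn^2$, evaluations contribute the factor one, and $s$ subproblems give order at most $2^s$. This is the order of $s$ Newton-SQP steps.
- The number $O(n^p)$ of nonzero coefficients in (3.3) is also optimal for a nonsingular linear system. Such a system can be replaced by one evaluation of its nonzero coefficients, and Theorem 4.2(i) applies with exponent $p-1$.
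- Algorithm 1 can be run without higher derivatives. First evaluate $P_0$ and put $\eta=\|P_0\|$. Then replace $P$ by its interpolation polynomial of degree $p-1$ at the points $u_0+\eta a$, where $a$ ranges over the nonnegative integer vectors with $\|a\|_1\le p-1$. The new coefficients are linear functionals of $\theta$, and those of degree $j$ change by $O(\eta^{p-j})$. The proof of Theorem 4.1 is therefore unaffected.

## 5 A Note on the $l_1$ Merit Function

Let $\phi_1(x;\mu)=f(x)+\mu\|h(x)\|_1$. A Newton-SQP step can increase $\phi_1$ arbitrarily close to a solution. This is the Maratos effect [20], and a classical remedy is to solve a second subproblem [21,22]. Proposition 4.6 shows that redesigning the first subproblem is not enough, as long as its size stays below a small multiple of $n^2$.

Let $D\ge3$, $n\ge n_D$ and $m=n-1$, and let $\bar u$ satisfy (A-1) and (A-2). In Sect. 4.2 take $b=(\bar w,0)$, where $\bar w$ spans $\ker A(\bar x)$. This choice is admissible because $\bar w$ is not in the range of $A(\bar x)^{\mathrm T}$. Take $B$ so small that both assumptions hold throughout it.

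The points $x_j=x^{1/j}(\theta)$ are feasible and converge to $x^*$. Let $x_j^+$ be the output of a method started at $u^{1/j}(\theta)$. We say that the method *avoids the Maratos effect* at $(\theta,\mu)$ if

$$\|x_j^+-x^*\|=o(\|x_j-x^*\|)\quad\text{and}\quad\phi_1(x_j^+;\mu)\le\phi_1(x_j;\mu)\ \text{ for all large }j.\tag{5.1}$$

**Theorem 5.1** *In this setting the following statements hold.*

*(i) Suppose that every scheme of a method has at most one subproblem and total size at most $c_Dn^2$. For $\mu\ge\mu_0$, the set of $\theta\in B$ at which the method avoids the Maratos effect has outer measure at most $C\mu^{-\alpha}$. The positive constants $\mu_0,C,\alpha$ do not depend on the rules of the method, so these rules may depend on $\mu$.*

*(ii) TP-SQP, and Algorithm 1 with $p=3$, avoid the Maratos effect for all $\theta\in B$ and all $\mu>0$.*

*Proof* Write $\varepsilon=1/j$ and omit the subscript $j$.

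(i) Suppose that (5.1) holds. The function $\theta(\cdot,\lambda^*)$ is stationary at $x^*$, and $h(x)=0$. Hence, for large $j$,

$$(\mu-\|\lambda^*\|_\infty)\,\|h(x^+)\|_1\le\theta(x,\lambda^*)-\theta(x^+,\lambda^*)\le C\varepsilon^2.$$

Thus $\|h(x^+)\|\le C\varepsilon^2/\mu$ if $\mu_0$ is large enough.

Let the unit vector $w$ span $\ker A(x^*)$, and write

$$x-x^*=aw+y,\qquad x^+-x^*=a^+w+y^+,\qquad y,y^+\perp w.$$

Expanding $h$ at $x^*$, and using (A-1), (4.3) and (5.1), we obtain

$$\|y\|\le C\varepsilon^2,\qquad|a|\ge c\varepsilon,\qquad a^+=o(\varepsilon),\qquad\|y^+\|\le C\varepsilon^2/\mu+o(\varepsilon^2).$$

The point $(ax^+-a^+x)/(a-a^+)$ lies on the line through $x$ and $x^+$. Its distance from $x^*$ is

$$\frac{\|ay^+-a^+y\|}{|a-a^+|}\le\frac{C\varepsilon^2}{\mu}+o(\varepsilon^2).$$

Consequently $\limsup_jj^2\Delta_{1/j}(\theta)\le C/\mu$. Proposition 4.6, with all $r_i=1$ and $p=2$, gives the assertion.

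(ii) Both steps have order three, by [4,6] and by Theorem 4.1 respectively. Since $\phi_1$ is locally Lipschitz, $\phi_1(x^+;\mu)\le f(x^*)+O(\varepsilon^3)$. By (A-2), feasibility and (4.3), $\phi_1(x;\mu)=f(x)\ge f(x^*)+c\varepsilon^2$. So (5.1) holds. $\square$

Part (i) concerns steps taken from feasible points without stored information. It does not exclude an algorithm whose iterates stay away from such points.

## 6 Examples

**Example 6.1** Consider the first test problem of [4],

$$\min\ x_1+x_2\quad\text{s.t.}\quad x_1^2+x_2^2-2=0.$$

Start at $x=(t,t)$ with $t$ near $-1$ and $\lambda$ near $-1/2$, and put $w=(1-t^2)/t^2$. By symmetry, the single linear system (3.2) gives $x^+=(t^+,t^+)$, where

$$t^+=t\Big(1+\frac w2-\frac{w^2}8+\frac{w^3}{16}\Big).$$

The exact coordinate is $t\sqrt{1+w}=-1$. Hence $|t^++1|=\frac5{128}w^4+O(|w|^5)$, in agreement with Theorem 4.1.

**Example 6.2** By (2.1), TP-SQP consists of two subproblems of size $d\le2n$. For large $n$, no modification using two subproblems of size $O(n)$ has order above four on generic problems, whatever derivatives, inequality constraints or trust regions it uses. Order five requires a subproblem of size proportional to $n^2$. At that size, two steps of Algorithm 1 with $p=4$ already give order sixteen. Table 1 lists further values from Theorem 4.2 and Corollary 4.7.

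**Table 1** Least integer $r\ge1$ for which $s$ subproblems of size $O(n^r)$ can give order $p$

| | $p=3$ | $p=4$ | $p=5$ | $p=6$ | $p=8$ | $p=16$ |
|---|---|---|---|---|---|---|
| $s=1$ | 2 | 2 | 3 | 3 | 4 | 8 |
| $s=2$ | 1 | 1 | 2 | 2 | 2 | 2 |
| $s=3$ | 1 | 1 | 1 | 1 | 1 | 2 |

## 7 Conclusion

For subproblems of the form (2.2) and large $n$, the best local order obtainable from $s$ subproblems of size $O(n^r)$ is $(2r)^s$. Equality-constrained QPs attain it, and the matching bound holds on almost every polynomial problem of sufficient degree. On problems with $n-1$ constraints, the same analysis shows that the second phase of TP-SQP has a benefit for the $l_1$ merit function which one subproblem of comparable size cannot provide.

The results are local, assume exact arithmetic, and measure size rather than running time. In particular, we do not claim that Algorithm 1 is faster than Newton-SQP in practice. Two cases remain open. One is that of sparse problems, which form a null set in $\Theta$. The other is the exact order when a large subproblem is followed by much smaller operations, where Theorem 4.2(i) applies but need not be sharp.

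## References

[1] Wilson, R.B.: A simplicial algorithm for concave programming. Ph.D. Dissertation, Harvard University (1963)

[2] Boggs, P.T., Tolle, J.W.: Sequential quadratic programming. Acta Numer. **4**, 1–51 (1995)

[3] Nocedal, J., Wright, S.J.: Numerical Optimization, 2nd edn. Springer, New York (2006)

[4] Chakraborty, S.K., Panda, G.: Two-phase-SQP method with higher-order convergence property. J. Oper. Res. Soc. China **4**, 385–396 (2016)

[5] Weerakoon, S., Fernando, T.G.I.: A variant of Newton's method with accelerated third-order convergence. Appl. Math. Lett. **13**(8), 87–93 (2000)

[6] Frontini, M., Sormani, E.: Third-order methods from quadrature formulae for solving systems of nonlinear equations. Appl. Math. Comput. **149**(3), 771–782 (2004)

[7] Zhang, J.: Third-order Newton methods with semidefinite programming. arXiv:2209.10051

[8] Ahmadi, A.A., Chaudhry, A., Zhang, J.: Higher-order Newton methods with polynomial work per iteration. arXiv:2311.06374

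[9] Carleman, T.: Application de la théorie des équations intégrales linéaires aux systèmes d'équations différentielles non linéaires. Acta Math. **59**, 63–87 (1932)

[10] Kung, H.T., Traub, J.F.: Optimal order of one-point and multipoint iteration. J. ACM **21**(4), 643–651 (1974)

[11] Colbrook, M.J.: Adversarial Wronskians: a proof of the Kung–Traub conjecture. arXiv:2610.40660 (2026)

[12] Castro Marín, R.A.: Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations. arXiv:2611.08801 (2026)

[13] Traub, J.F., Woźniakowski, H.: A General Theory of Optimal Algorithms. Academic Press, New York (1980)

[14] Valiant, L.G.: Completeness classes in algebra. In: Proceedings of the 11th ACM Symposium on Theory of Computing, pp. 249–261 (1979)

[15] Markov, I.L., Shi, Y.: Simulating quantum computation by contracting tensor networks. SIAM J. Comput. **38**(3), 963–981 (2008)

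[16] Nisan, N., Wigderson, A.: Lower bounds on arithmetic circuits via partial derivatives. Comput. Complex. **6**(3), 217–234 (1997)

[17] Raz, R.: Elusive functions and lower bounds for arithmetic circuits. Theory Comput. **6**, 135–177 (2010)

[18] van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge (1998)

[19] Yomdin, Y., Comte, G.: Tame Geometry with Application in Smooth Analysis. Lecture Notes in Mathematics, vol. 1834. Springer, Berlin (2004)

[20] Maratos, N.: Exact penalty function algorithms for finite dimensional and control optimization problems. Ph.D. Thesis, University of London (1978)

[21] Mayne, D.Q., Polak, E.: A superlinearly convergent algorithm for constrained optimization problems. Math. Program. Stud. **16**, 45–61 (1982)

[22] Fukushima, M.: A successive quadratic programming algorithm with global and superlinear convergence properties. Math. Program. **35**, 253–264 (1986)
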